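# TESTING A HIGH-DIMENSIONAL CORRELATION MATRIX WITH UNBOUNDED SPECTRUM AND SUBEXPONENTIAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the squared Frobenius distance between a sample correlation matrix and a hypothesized matrix $R_*$. Zheng, Cheng, Guo and Zhu (2019) proved that $L_n$ is asymptotically normal under the null when the dimension $p$ is proportional to the sample size $n$ and $R_*$ has bounded spectral norm. We keep their independent component model with four moments, remove the spectral bound, and require only $\log p=o(n)$. After a data-driven centering, $(n-1)L_n$ is approximated on the scale $\operatorname{tr}(R_*^2)$ by a centered weighted sum of chi-square variables. The standard normal limit holds if and only if $\|R_*\|_{\rm op}^2=o(\operatorname{tr}R_*^2)$. The usual deterministic centering remains correct for symmetric components, and for general components if $p=o(n^4)$ or $\|R_*\|_{\rm op}=o(n^2)$. Both orders are sharp for every component law with nonzero third moment. If the off-diagonal correlations stay away from $\pm1$ and the components are not random signs, a subsampling test has asymptotically exact size.

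*MSC2020 subject classifications.* Primary 62H15; secondary 62H10, 60F05.

*Key words and phrases.* Sample correlation matrix, strong dependence, skewness, subsampling, weighted chi-square approximation.

## 1. Introduction

Let $z_1,\dots,z_n$ be independent copies of a $p$-dimensional vector, $p\ge2$, with covariance matrix $\Sigma$ and correlation matrix $R=(r_{ij})$. With $N=n-1$, write
$$S=N^{-1}\sum_{t=1}^n(z_t-\bar z)(z_t-\bar z)^T,\qquad \widehat R=[\operatorname{diag}(S)]^{-1/2}S[\operatorname{diag}(S)]^{-1/2}.$$
We study the test of $H_0:R=R_*$, for a given correlation matrix $R_*=(r_{*ij})$, based on
$$L_n=\operatorname{tr}[(\widehat R-R_*)^2].$$
Throughout, $\tau=\operatorname{tr}(R^2)$, $\tau_*=\operatorname{tr}(R_*^2)$, and $\lambda$ is the largest eigenvalue of $R$.

### 1.1. Existing literature

For fixed $p$, the matrix $\sqrt n(\widehat R-R)$ has a Gaussian limit with a known covariance [see Neudecker and Wesselman (1990)]. Under $H_0$, therefore, $NL_n$ converges to a weighted sum of chi-square variables.

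For growing $p$, the most complete results concern independent coordinates. Schott (2005) and Gao et al. (2017) obtained normal limits with $p$ proportional to $n$. Chang and Qi (2017) gave chi-square approximations that are uniform in $p$ for Gaussian data. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) allow general growth rates and heavy tails. All these results on $L_n$ have $R_*=I_p$.

The closest result for general $R_*$ is Theorem 2.1 of Zheng et al. (2019). It assumes independent components with four moments, $p/n\to y\in(0,\infty)$ and $\lambda=O(1)$. Its conclusion is that $L_n$, centered by an explicit constant and divided by $2\tau/N$, tends to $N(0,1)$. Later work treats linear spectral statistics in the proportional regime [Yin et al. (2022), Yin, Zheng and Zou (2023)], linear correlation structures [Zou et al. (2024)], and spectral statistics with diverging spikes [Zhou and Yin (2026)]. For $R_*\ne I_p$, however, $L_n$ is not a function of the eigenvalues of $\widehat R$.

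More is known for covariance matrices, where the statistics are polynomials in the data. Chen, Zhang and Zhong (2010) proved normal limits without a condition on $p/n$. Xu, Zhang and Wu (2014) obtained weighted chi-square approximations under higher moments. The additional difficulty for correlations is that $p$ variances are estimated. With four moments and $p\gg n$, these estimates need not be uniformly consistent.

### 1.2. Our contributions

All results assume the independent component model with four moments and $\log p=o(n)$.

(I) We expand $NL_n$ under $H_0$, with error $o_p(\tau)$, as an observable centering plus a degenerate U-statistic, and approximate the latter by a weighted chi-square law. No condition is placed on $R_*$.

(II) We give necessary and sufficient conditions for the standard normal limit. This contains the central limit theorem for $L_n$ in Zheng et al. (2019).

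(III) We identify a skewness term that is absent from the usual centering. It vanishes for symmetric components and is negligible if $p=o(n^4)$ or $\lambda=o(n^2)$. Neither order can be improved when the third moment is nonzero.

(IV) We construct a test that needs no knowledge of the component law or the mixing matrix. It is consistent whenever $n\|R-R_*\|_F^2/\tau_*\to\infty$. Under the nondegeneracy Assumption (c) below, its size is asymptotically exact.

We treat the one sample problem only and give no convergence rates. Our results do not contain the infinite fourth moment results cited above for $R_*=I_p$.

Section 2 states the results. Appendix A develops the estimates, Appendix B proves the main theorem, and Appendix C proves its consequences.

## 2. Test statistics for the one sample problem

Section 2.1 defines the tests, Section 2.2 gives their null behavior, and Section 2.3 their power.

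### 2.1. Test statistics

Define the standardized observations and their centered squared lengths by
$$\hat\xi_t=(n/N)^{1/2}[\operatorname{diag}(S)]^{-1/2}(z_t-\bar z),\qquad V_t=|\hat\xi_t|^2-p.$$
For $x\in\mathbb R^p$, let $\Psi(x)$ be the matrix with entries $x_ix_j-\frac12r_{*ij}(x_i^2+x_j^2)$. Put
$$\hat\mu_n=\frac1n\sum_{t=1}^n\|\Psi(\hat\xi_t)\|_F^2+\frac1{n(n-2)}\sum_{t=1}^nV_t^2,\qquad K_n=NL_n-\hat\mu_n.$$
The first term of $\hat\mu_n$ is essentially the sum of the entrywise variance estimates of Cai and Zhang (2016), evaluated at the null. If a sample variance is zero, all statistics are set to zero.

The *normal test* rejects when $K_n/(2\tau_*)$ exceeds the $(1-\alpha)$ quantile of $N(0,1)$.

For the *subsampling test*, form $\lfloor n/n_0\rfloor$ disjoint groups of size $n_0=\lceil(n\log p)^{1/2}\rceil$ and compute $K_{n_0}$ on each. Reject when $K_n$ exceeds the empirical $(1-\alpha)$ quantile of these values. This calibration follows Politis and Romano (1994) and Xu, Zhang and Wu (2014).

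### 2.2. Null distribution

**Assumption (a).** We have $z_t=\mu+[\operatorname{diag}(\Sigma)]^{1/2}\xi_t$ with $\xi_t=\Gamma w_t$, where $\Gamma=(\gamma_{ik})$ is a $p\times m$ matrix and $\Gamma\Gamma^T=R$. The entries $w_{kt}$ are independent copies of a fixed variable $w$ with $Ew=0$, $Ew^2=1$ and $\beta=Ew^4-3<\infty$.

The quantities $p$, $m$ and $\Gamma$ may depend on $n$. The model of Zheng et al. (2019) is the case $\Gamma=[\operatorname{diag}(\Sigma)]^{-1/2}\Sigma^{1/2}$ with bounded $\lambda$.

**Assumption (b).** $n\to\infty$ and $\log p=o(n)$.

This range cannot be enlarged under Assumption (a) alone. If $\log p\ge cn$, take $\Gamma=I_p$ and a two-point law with an atom of mass $e^{-c/2}$. With probability tending to one, some coordinate is then constant over the sample, so $\widehat R$ is undefined.

Under $H_0$, let $\Omega$ be the covariance operator of $\Psi(\xi_1)$ for the inner product $\langle B,B'\rangle=\operatorname{tr}(B^TB')$, and let $\omega_j$ be its eigenvalues. With independent $\chi^2_1$ variables $\chi^2_{1,j}$, set
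$$Q=\sum_j\omega_j(\chi^2_{1,j}-1),\qquad U_n=\frac1n\sum_{s\ne t}\langle\Psi(\xi_s),\Psi(\xi_t)\rangle,$$
$$\mu_0=\operatorname{tr}\Omega=\sum_{i,j}(1-r_{ij}^2)^2+\beta\sum_{i,j,k}\big[\gamma_{ik}\gamma_{jk}-\tfrac12r_{ij}(\gamma_{ik}^2+\gamma_{jk}^2)\big]^2.$$
Thus $\mu_0+Q$ has the classical fixed-$p$ limit law of $NL_n$.

Finally, let $v_i=S_{ii}/\Sigma_{ii}$, and define $\kappa\in\mathbb R^p$ and $b_n$ by
$$\kappa_i=E\big[\hat\xi_{i1}^3v_i^{-1/2}1\{v_i>1/2\}\big],\qquad b_n=\frac4{n^2}\kappa^TR\kappa-\frac4n\operatorname{Cov}(|\xi_1|^2,\kappa^T\xi_1).$$
We show in Appendix A.1 that $\max_i|\kappa_i-E\xi_{i1}^3|\to0$, so $\kappa$ is a finite-sample version of the vector of skewnesses. Write $d_L$ and $d_K$ for the Lévy and Kolmogorov distances between laws.

**Theorem 2.1.** *Suppose that Assumptions* (a)–(b) *and $H_0$ hold. Then:*

(I.1) $K_n=U_n+o_p(\tau)$, *and* $d_L(K_n/\tau,\,Q/\tau)\to0$;

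(I.2) $\hat\mu_n=\mu_0+b_n+o_p(\tau+|b_n|)$.

**Remark 2.1.** For skewed data, the standardized square $\hat\xi_{it}^2$ has a small linear component in $\xi_{it}$, with slope about $-2\kappa_i/n$. These components add up along a common factor, which produces $b_n$.

*Outline of the proof.* The details are in Appendix B.

*Step 1.* We expand $V_t$. This is the only place where $b_n$ arises.

*Step 2.* We bound the effect of estimating the variances on statistics built from differences of observations. Such differences change sign when two observations are swapped. Together with an Efron–Stein inequality in the entries $w_{kt}$, this gives bounds in terms of $\tau$ alone.

*Step 3.* An exact identity expresses $L_n$ through the quantities of Steps 1 and 2. This yields both expansions.

*Step 4.* We compare $U_n$ with $Q$ by truncation and Lindeberg replacement. □

**Theorem 2.2.** *Suppose that Assumptions* (a)–(b) *and $H_0$ hold. Then:*

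(II.1) $K_n/(2\tau)\xrightarrow{L}N(0,1)$ *if and only if* $\lambda^2/\tau\to0$;

(II.2) $(NL_n-\mu_0)/(2\tau)\xrightarrow{L}N(0,1)$ *if and only if* $\lambda^2/\tau\to0$ *and* $b_n/\tau\to0$.

For some matrices, such as those of rank one, $Q/\tau$ is degenerate, and (I.1) says only that $K_n=o_p(\tau)$. The next assumption excludes this while allowing $\lambda$ to be of order $p$.

**Assumption (c).** $\beta>-2$, and $\max_{i\ne j}|r_{*ij}|\le r_0$ for a constant $r_0\in(0,1)$.

**Theorem 2.3.** *Suppose that Assumptions* (a)–(c) *and $H_0$ hold. Then:*

(III.1) $d_K(K_n,Q)\to0$, *and the size of the subsampling test tends to* $\alpha$;

(III.2) $d_K(NL_n,\,\mu_0+Q)\to0$ *if and only if* $b_n/\tau\to0$.

It remains to decide when $b_n$ is negligible.

**Theorem 2.4.** *Suppose that Assumptions* (a)–(b) *hold.*

(IV.1) *If $w$ is symmetric, then $b_n=0$. For any $w$, we have $b_n=o(\tau)$ if $p=o(n^4)$ or $\lambda=o(n^2)$.*

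(IV.2) *Fix $x\in(0,1)$ and let $p\ge x^4n^4$. Let $R$ be the positively equicorrelated matrix with $\lambda=x^2n^2$, and let $\Gamma=R^{1/2}$. Then $p\le\tau\le2p$ and*
$$b_n/p\to-4(Ew^3)^2x(1-x).$$

**Remark 2.2.** Fix a law with $Ew^3\ne0$, which forces $\beta>-2$. Within Assumption (b), the fixed-$p$ approximation in (III.2) is valid for all sequences of models satisfying (a) and (c) if and only if $p=o(n^4)$. For symmetric laws with $\beta>-2$, it is valid throughout the range $\log p=o(n)$.

**Remark 2.3.** If $p\asymp n$, $\lambda=O(1)$ and $\Gamma=R^{1/2}$, then $\mu_0=N\mu_{z0}+O(1)$, where $\mu_{z0}$ is the centering of Zheng et al. (2019). Hence (II.2) and (IV.1) recover their limit for $L_n$. Their thresholded statistic equals $L_n$ unless a maximum exceeds a threshold. Our null results therefore extend to it whenever that event has vanishing probability.

### 2.3. Power properties

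**Theorem 2.5.** *Under Assumptions* (a)–(b), *if $n\|R-R_*\|_F^2/\tau_*\to\infty$, then the normal test and the subsampling test both have power tending to one.*

For bounded $\|R_*\|_{\rm op}$, the separation has order $\sqrt{p/n}$. This is the minimax order found by Cai and Ma (2013) for testing an identity covariance matrix with bounded $p/n$. We prove no lower bound here.

## APPENDIX A: AUXILIARY ESTIMATES

### A.1. Notation and elementary facts

By invariance we take $z_t=\xi_t$. Until Appendix C.4, $R_*=R$. Constants depend only on the law of $w$ and the sizes of fixed index sets, and estimates are uniform in the variable index $i$. We write $\|X\|_r=(E|X|^r)^{1/r}$, using the Euclidean or Frobenius norm. The symbols $o_r$ and $O_r$ denote bounds in this norm.

Let $\gamma_i^T$ be the rows of $\Gamma$, which have unit length, and let $x_i=(\xi_{i1},\dots,\xi_{in})^T$. Put
$$T=\Gamma^T\Gamma,\qquad T_G=\Gamma^TG\Gamma,\qquad q_{ij}=\sum_k\gamma_{ik}^2\gamma_{jk}^2\in[0,1],\qquad \pi_{ik}=(R\Gamma)_{ik}.$$
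Then $\|T\|_F^2=\tau\ge\max(p,\lambda^2)$. By the Cauchy–Schwarz inequality,
$$\sum_{i,j}q_{ij}=\sum_kT_{kk}^2\le\tau,\qquad \sum_{i,k}|\pi_{ik}|\gamma_{ik}^2\le\sum_{i,j}|r_{ij}|q_{ij}^{1/2}\le\tau.\tag{A.1}$$
For a random diagonal $G$ we have $\|T_G\|_F^2=\sum r_{ij}^2G_{ii}G_{jj}$, so
$$\|T_G\|_r\le\sqrt\tau\max_i\|G_{ii}\|_r\qquad(r\ge2).\tag{A.2}$$

*Quadratic forms.* For deterministic $B$,
$$\operatorname{Var}(w_1^TBw_1)\le C\|B\|_F^2,\qquad \|Bw_1\|_4\le C\|B\|_F.\tag{A.3}$$
The same holds with $(w_1-w_2)/\sqrt2$ in place of $w_1$.

Given $\varepsilon\in(0,1)$, choose a bounded standardized function $w^\varepsilon$ of $w$ with $\|w-w^\varepsilon\|_4\le\varepsilon$. Let $Z_t=w_tw_t^T-I$, and define $Z_t^\varepsilon$ correspondingly. Then
$$\|\langle B,Z_1-Z_1^\varepsilon\rangle\|_2\le C\varepsilon\|B\|_F,\qquad \|\langle B,Z_1^\varepsilon\rangle\|_4\le C_\varepsilon\|B\|_F.\tag{A.4}$$
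The first bound holds because the entries on and above the diagonal are uncorrelated. The second is Lemma B.26 of Bai and Silverstein (2010). Consequently, the variables $\langle B,Z_1\rangle^2$ with $\|B\|_F\le1$ are uniformly integrable, over all dimensions. In particular, so are $\xi_{i1}^4$ and $n^{-1}[\sum_t(\xi_{it}^2-1)]^2$.

*Pairs.* Let $\operatorname{av}$ denote the average over all permutations of the observations. It is a contraction in $L^1$ and $L^2$. For $\ell\le n/2$, put
$$d_\ell=(\xi_{2\ell-1}-\xi_{2\ell})/\sqrt2,\qquad \phi_\ell=d_\ell d_\ell^T-R.$$
Then $\operatorname{av}(d_1d_1^T)=S$. As in Hoeffding (1963), we may average over the pairs $\ell$ before applying $\operatorname{av}$.

For a set $I$ of observations, $E_I$ integrates out those observations and $\Delta_I=1-E_I$. These are commuting orthogonal projections. A numerical subscript refers to a pair, so $\Delta_1=\Delta_{\{1,2\}}$.

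If $E_\ell h_\ell=0$ for all $\ell$, then $Eh_1h_2=E(\Delta_2h_1)(\Delta_1h_2)$. For families that are exchangeable in the pairs, it follows that
$$\Big\|\sum_\ell h_\ell\Big\|_2^2\le n\|h_1\|_2^2+n^2\|\Delta_2h_1\|_2^2.\tag{A.5}$$
In the same way, if $E_\ell h_{\ell\ell'}=E_{\ell'}h_{\ell\ell'}=0$, then
$$\Big\|\sum_{\ell\ne\ell'}h_{\ell\ell'}\Big\|_2^2\le C\big(n^2\|h_{12}\|_2^2+n^3\|\Delta_3h_{12}\|_2^2+n^4\|\Delta_3\Delta_4h_{12}\|_2^2\big).\tag{A.6}$$
Such stability bounds are familiar from cross-validation [see Bayle et al. (2020)].

*Smoothing.* Let $P=I_n-n^{-1}\mathbf1\mathbf1^T$ and $v(x)=|Px|^2/N$, so that $v_i=v(x_i)=\operatorname{av}(d_{1i}^2)$. Jensen's inequality and the bound $Ee^{-ud_{1i}^2}\le1-u+Cu^2$, for $u>0$, give
$$\Pr(v_i\le1/2)\le e^{-cn}.\tag{A.7}$$
Fix a smooth positive function $a$ on $[0,\infty)$ with $a(v)=v^{-1/2}$ for $v\ge1/2$, and set $A=\operatorname{diag}(a(v_i))$. From now on,
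$$\hat\xi_t=(n/N)^{1/2}A(\xi_t-\bar\xi).$$
This changes nothing on the event $\mathcal E=\{\min_iv_i>1/2\}$, and $\Pr(\mathcal E)\to1$ by (A.7) and Assumption (b).

The variables $a(v_i)$ are bounded and tend to one in probability, and $\|\bar\xi_i\|_4\to0$. Uniform integrability therefore gives
$$\max_i\|\hat\xi_{i1}-\xi_{i1}\|_4\to0,\qquad \max_i|\kappa_i-E\xi_{i1}^3|\to0.\tag{A.8}$$

### A.2. Variance inequalities

Let $\tilde w,\tilde w'$ be further independent copies of $w$, and put $H=2+|\tilde w|$, $H'=2+|\tilde w'|$. For a function $F$ of the entries, define
$$\delta_{kt}F=1\{|w_{kt}|\le2\}\big(F|_{w_{kt}=\tilde w}-F\big).$$
This moves $w_{kt}$ by some $h$ with $|h|\le H$, and $H$ is independent of the data.

We use two variants of the inequality of Efron and Stein (1981). First, for vector-valued $F$,
$$\|\Delta_IF\|_2^2\le C\sum_{t\in I}\sum_k\|\delta_{kt}F\|_2^2.\tag{A.9}$$
Second, if $|\delta_{kt}F|\le X_{kt}+X'_{kt}$ with nonnegative $X_{kt},X_{kt}'$, then
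$$\|F-EF\|_1\le C\Big(\sum_{k,t}\|X_{kt}\|_2^2\Big)^{1/2}+C\sum_{k,t}\|X'_{kt}\|_1.\tag{A.10}$$

To prove them, interchange $w_{kt}$ and $\tilde w$ in $\delta_{kt}F$ and integrate out $\tilde w$. The result is $\Pr(|w|\le2)F$ minus a function free of $w_{kt}$, and $\Pr(|w|\le2)\ge3/4$. Hence the Doob martingale difference of $F$ at the entry $(k,t)$ splits into two martingale differences. One has $L^2$ norm at most $C\|X_{kt}\|_2$, and the other has $L^1$ norm at most $C\|X'_{kt}\|_1$. Summing gives (A.10). Taking $X'=0$ and conditioning on the observations outside $I$ gives (A.9).

For smooth functions $f_i$ on $\mathbb R^n$ and $\nu,\nu'\in\{1,2\}$, define
$$M_t^{\nu}f_i=H^{2\nu-2}\sup|\partial_t^\nu f_i(x_i+he_t)|,$$
$$M_{st}^{\nu\nu'}f_i=H^{2\nu-2}H'^{\,2\nu'-2}\sup|\partial_s^\nu\partial_t^{\nu'}f_i(x_i+he_s+h'e_t)|.$$
The suprema are over $|h|\le(\nu-1)H$ and $|h'|\le(\nu'-1)H'$. Superscripts on $M$ are labels.

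**Lemma A.1.** *Let $c_1,\dots,c_p$ be vectors with Gram matrix $B$, and let $I,J$ be disjoint. Then, with vector-valued $f_i$ allowed in* (ii):

(i) $\displaystyle \operatorname{Var}\sum_if_i(x_i)\le C\Big\|\sum_i\gamma_i\otimes\nabla f_i(x_i)\Big\|_2^2+C\tau\max_i\sum_t\|M_t^2f_i\|_2^2$;

(ii) $\displaystyle \Big\|\Delta_I\sum_ic_i\otimes f_i(x_i)\Big\|_2^2\le C\|B\|_F\sqrt\tau\,\max_i\sum_{t\in I}\sum_\nu\|M_t^\nu f_i\|_2^2$;

(iii) $\displaystyle \Big\|\Delta_I\Delta_J\sum_if_i(x_i)\Big\|_2^2\le C\tau\max_i\sum_{s\in I,\,t\in J}\sum_{\nu,\nu'}\|M_{st}^{\nu\nu'}f_i\|_2^2$.

*Proof.* Taylor's formula gives
$$\delta_{kt}f_i=h\gamma_{ik}\partial_tf_i+\gamma_{ik}^2\varrho_{ik},\qquad|\varrho_{ik}|\le M_t^2f_i.$$
Therefore
$$\sum_k\Big|\sum_ic_i\otimes\delta_{kt}f_i\Big|^2\le2H^2\sum_{i,j}B_{ij}r_{ij}\langle\partial_tf_i,\partial_tf_j\rangle+2\sum_{i,j}|B_{ij}|q_{ij}(M_t^2f_i)(M_t^2f_j).$$
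With $c_i=1$, this gives (i) by (A.9) and (A.1). For general $c_i$ it gives (ii), because $\sum|B_{ij}|(|r_{ij}|+q_{ij})\le2\|B\|_F\sqrt\tau$.

For (iii), apply (A.9) twice, using $\tilde w$ at the entry $(k,s)$ and $\tilde w'$ at $(l,t)$. The double increment of $f_i$ is
$$hh'\gamma_{ik}\gamma_{il}\partial_s\partial_tf_i+h\gamma_{ik}\gamma_{il}^2\varrho^{12}_{il}+h'\gamma_{ik}^2\gamma_{il}\varrho^{21}_{ik}+\gamma_{ik}^2\gamma_{il}^2\varrho^{22}_{ikl},$$
where $|\varrho^{\nu\nu'}|\le M^{\nu\nu'}_{st}f_i$, $\varrho^{12}$ is free of $k$, and $\varrho^{21}$ is free of $l$. For each of the four terms, sum over $i$, square, bound $|h|,|h'|$ by $H,H'$, and sum over $k,l$. The resulting double sums over $i,j$ have weights at most $r_{ij}^2$, $|r_{ij}|q_{ij}$, $|r_{ij}|q_{ij}$ and $q_{ij}^2$. Each family of weights sums to at most $\tau$. □

### A.3. Functions of the sample variances

Let $g$ be one of the functions $a-1$, $a^2-1$, $a^2-a$. Then $g(1)=0$ and $|g^{(j)}(v)|\le C_j(1+v)^{-j}$. For a generic $x\in\mathbb R^n$, whose coordinates we denote by $x_t$, call either of the following a *weight*:
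$$\varphi(x)=g(v(x)),\qquad \varphi^*(x)=N^{-1}a(v(x))^3\big[(Px)_1^2+(Px)_1(Px)_2+(Px)_2^2\big].$$
Evaluating them at the $p$ data rows gives diagonal matrices $G$ and $\Phi^*$. The letter $\Phi$ stands for either. Put
$$D_t=\operatorname{diag}(\xi_{it}^2-1),\qquad\bar D=n^{-1}\sum_tD_t,\qquad\tilde G=G-g'(1)\bar D.$$

**Lemma A.2.** *Let $I\supset\{1,2\}$ and $J$ be fixed disjoint finite sets, and let $B$ be positive semidefinite.*

(i) $\|B^{1/2}(\Delta_I\Phi)d_1\|_2^2=o(\|B\|_F\sqrt\tau/n)$ *and* $\|\Gamma^T(\Delta_I\Delta_J\Phi)d_1\|_2^2=o(\tau/n^3)$.

(ii) *If $J\supset\{3,4\}$, then* $\|d_1^T(\Delta_IG)d_2\|_2^2=o(\tau/n)$ *and* $\|d_1^T(\Delta_I\Delta_JG)d_2\|_2^2=o(\tau/n^2)$.

(iii) *The diagonal entries of $G$, $\Delta_IG$, $\Delta_I\Delta_JG$ are $O_2(n^{-1/2})$, $O_2(n^{-1})$, $O_2(n^{-2})$, respectively. Those of $\tilde G$ and $\Delta_I\tilde G$ are $o_2(n^{-1/2})$ and $o_2(n^{-1})$.*

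(iv) $\|B^{1/2}Gd_1\|_2^2=O(\|B\|_F\sqrt\tau/n)$, $\|B^{1/2}\Phi^*d_1\|_2^2=o(\|B\|_F\sqrt\tau/n)$, *and* $\|d_1^TGd_2\|_2^2=O(\tau/n)$.

*Proof. Step 1: derivatives.* Fix the coordinates of $x$ outside $I\cup J$, and let $x^\circ$ be their mean. Put $\tilde x_t=x_t-x^\circ$ and $y_t=\tilde x_t/\sqrt N$ for $t\in I\cup J$. With $\epsilon=1/n$ and some $v_0\ge0$ free of $y$,
$$v(x)=v_0+|y|^2-\epsilon\Big(\sum y_s\Big)^2,\qquad (Px)_t/\sqrt N=y_t-\epsilon\sum y_s.$$
These formulas express a weight as a function $\chi(y,\epsilon)$.

For $0\le\epsilon\le1/(2|I\cup J|)$, the expression for $v$ is at least $|y|^2/2$. Thus every $y$-derivative of order $j$ of $\chi$, or of $\partial_\epsilon\chi$, is at most $C_j(1+|y|)^{-j}$, uniformly in $v_0$.

The function $\chi(\cdot,0)$ is even in $y_I$ and in $y_J$ separately. A derivative of order exactly one in $y_I$ therefore vanishes at $y_I=0$, and its bound gains a factor $\min(1,|y_I|)$. The same holds for $J$, and for both sets at once. The difference $\chi(\cdot,1/n)-\chi(\cdot,0)$ gains a factor $1/n$. Hence derivatives of orders $\nu,\nu'\in\{0,1,2\}$ in $x_I,x_J$ satisfy
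$$|\partial_I^\nu\partial_J^{\nu'}\varphi|\le C\rho_\nu(\tilde x_I)\rho_{\nu'}(\tilde x_J),\tag{A.11}$$
for either weight, where
$$\rho_0=1,\qquad\rho_1(u)=\frac{1+|u|}{n+|u|^2},\qquad\rho_2(u)=\frac1{n+|u|^2}.$$

*Step 2: one set of coordinates.* Put $d=(x_1-x_2)/\sqrt2$, $\varkappa=1+|x^\circ|$ and $\theta(u)=\min\{1,(1+|u|)/\sqrt n\}$. Suppose that $\psi(x_I)$ satisfies $|\partial^\nu\psi|\le\rho_\nu(\tilde x_I)$ for $\nu=0,1,2$. Then
$$\begin{gathered}|\Delta_I\psi|+|\partial(d\,\Delta_I\psi)|\le C\varkappa\,\theta(x_I)^2,\qquad |\partial^2(d\,\Delta_I\psi)|\le C\varkappa\,\theta(x_I)/\sqrt n,\\ |\partial(d\,\psi)|+|\partial^2(d\,\psi)|\le C.\end{gathered}\tag{A.12}$$
Indeed, for an independent copy $x_I'$,
$$|\psi(x_I)-\psi(x_I')|\le\min\{2,\ C\varkappa(1+|x_I|+|x_I'|)^2/n\},$$
which bounds $\Delta_I\psi$. The other bounds follow from the product rule, $|d|\le\min(|x_I|,|\tilde x_I|)$, and $\rho_1(\tilde x_I)\le C\varkappa\theta(x_I)/\sqrt n$.

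*Step 3: parts* (i) *and* (ii). Each quantity in (i) changes sign when observations 1 and 2 are swapped, so it is fixed by $\Delta_1$. Each quantity in (ii) is likewise fixed by $\Delta_1\Delta_2$. We apply Lemma A.1(ii) and (iii), respectively.

The operations in (A.12) are linear and act on $x_I$ only. By the product form of (A.11), we may apply them first in $x_I$ and then in $x_J$. Each term $M$ in Lemma A.1 is then at most $C\varkappa^2$ times a factor for $I$ and a factor for $J$. These three variables are independent, and $E\varkappa^4\le C$. The factors are as follows.

- The operation $d\,\Delta_I$ contributes
$$\theta(x_I)^2+H^2n^{-1/2}\min\{1,(1+|x_I|+H)/\sqrt n\}=o_2(n^{-1/2}),$$
by dominated convergence and $EH^4<\infty$. The same holds for its analogue on $J$.
- The operation $\Delta_J$ without differentiation contributes $\theta(x_J)^2=O_2(n^{-1})$.
- Multiplication by $(x_3-x_4)/\sqrt2$ contributes $H'^2=O_2(1)$.

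Multiplying the relevant factors proves (i) and (ii).

*Step 4: parts* (iii) *and* (iv). The first three bounds in (iii) follow from $\|v_i-1\|_2\le Cn^{-1/2}$ and (A.12).

Next resample the coordinates in $I$. The change in $n\tilde G_{ii}$ is at most $C\varkappa(1+|x_I|+|x_I'|)^2$, whose square is uniformly integrable. The change also tends to zero in probability, because the corresponding partial derivatives are
$$(2n/N)g'(v)(x_t-\bar x)-2g'(1)x_t.$$
Thus $\Delta_I\tilde G_{ii}=o_2(1/n)$. The ordinary Efron–Stein inequality gives $\operatorname{Var}\tilde G_{ii}=o(1/n)$, and $|E\tilde G_{ii}|\le CE(v_i-1)^2\le C/n$. This proves (iii).

If a diagonal $G'$ is independent of the differences that appear, then
$$\|B^{1/2}G'd_1\|_2^2\le\|B\|_F\sqrt\tau\max_i\|G'_{ii}\|_2^2,\qquad \|d_1^TG'd_2\|_2^2\le\tau\max_i\|G'_{ii}\|_2^2.\tag{A.13}$$
Now (iv) follows from (i)–(iii), the bound $\Phi^*_{ii}=O_2(1/n)$, and the identities $1=E_1+\Delta_1=E_1E_2+\Delta_1+\Delta_2-\Delta_1\Delta_2$. □

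## APPENDIX B: PROOF OF THEOREM 2.1

### B.1. Step 1: the lengths of the standardized observations

**Lemma B.1.** $n^{-1}\sum_tV_t^2=\operatorname{Var}(|\xi_1|^2)+b_n+o_1(\tau+|b_n|)$.

*Proof.* Put $b=a^2$, $y=Px/\sqrt N$, $\chi(y)=b(|y|^2)y_1^2$ and $f(x)=n\chi(y)-(e_1^Tx)^2$. Then
$$V_1=|\xi_1|^2-p+\sum_if(x_i).$$
By exchangeability and (A.7), $Ef(x_i)=E[v_ib(v_i)]-1=O(e^{-cn})$.

Apply Lemma A.1(i) to $f_i(x)=f(x)-x^TE\nabla f(x_i)$. The first term of that bound is the variance of $\sum_i\gamma_i\otimes\nabla f(x_i)$, to which Lemma A.1(ii) applies. This gives
$$\operatorname{Var}\sum_if_i(x_i)\le C\tau\max_i\sum_t\big(\|M_t^2f\|_2^2+\|M_t^1\nabla f\|_2^2+\|M_t^2\nabla f\|_2^2\big).\tag{B.1}$$

Let $\vartheta=|y_1|/(1+|y|)$. We have
$$\nabla^2\chi=2b\,e_1e_1^T+4b'y_1(e_1y^T+ye_1^T)+y_1^2(2b'I+4b''yy^T).$$
For $|u|,|u'|\le1$, the product rule gives
$$|\nabla^2\chi[u,u]|\le C(\vartheta+|u_1|)^2,\qquad|\nabla^3\chi[u,u,u']|\le C(\vartheta+|u_1|).$$

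For $t\ne1$, take $u=Pe_t$, so that $|u_1|=1/n$. Moving the $t$th coordinate leaves $y_1+y_t/N$ unchanged. Along the whole line, therefore,
$$\vartheta\le\bar\vartheta:=|y_1|+(|y_t|+1)/N=O_4(n^{-1/2}).$$
The three variables in (B.1) are at most
$$CH^2\bar\vartheta^2,\qquad C(n^{-1}+y_1^2+|y_1y_t|),\qquad CH^2n^{-1/2}\bar\vartheta.$$
Each is $O_2(1/n)$, so the indices $t\neq1$ contribute $O(1/n)$ to the sum.

For $t=1$, we have $M_1^2\nabla f\le CH^2n^{-1/2}$ and
$$|\partial_1\nabla f|\le C\big(|b(v)-1|+\vartheta+n^{-1/2}\big).$$
The last expression is bounded. It tends to zero in probability, uniformly over shifts of the first coordinate by $|h|\le H$. Hence (B.1) is $o(\tau)$.

It remains to compute the linear term. Translation invariance of $\chi(y)$ and exchangeability give $E\nabla f=(n/N)(E\partial_1f)Pe_1$. On $\{v_i>1/2\}$,
$$\partial_1(n\chi)=\frac2n\Big(\frac n{Nv_i}\Big)^{1/2}\hat\xi_{i1}(N-\hat\xi_{i1}^2).$$
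Since $\sum_t\hat\xi_{it}=0$, the part linear in $\hat\xi_{i1}$ has mean zero on this event. Thus
$$E\nabla f(x_i)=\big[-(2/n)(n/N)^{3/2}\kappa_i+O(\sqrt ne^{-cn})\big]Pe_1.$$

Put $\eta=-2\kappa/n$ and $\sigma^2=\tau+\eta^TR\eta$. Since $\eta^T\bar\xi=O_2(\sigma n^{-1/2})$, Assumption (b) gives
$$V_t=|\xi_t|^2-p+\eta^T\xi_t+o_2(\sigma).$$
The leading terms are independent, with variance $\operatorname{Var}(|\xi_1|^2)+b_n$. Their squares, divided by $\sigma^2$, are uniformly integrable, so the law of large numbers holds with error $o_1(\sigma^2)$. Finally,
$$|b_n-\eta^TR\eta|\le C(\tau\,\eta^TR\eta)^{1/2},\tag{B.2}$$
which implies $\sigma^2\asymp\tau+|b_n|$. □

### B.2. Step 2: the effect of estimating the variances

The first lemma measures the dependence between a pair and the weight applied to it. Let $u_i=(\xi_{i1},\xi_{i2})$ and $\zeta=Rd_1$. For $u=(u',u'')$, define $\mathfrak q(u)=g'(1)|u|^2$ if $\Phi=G$, and $\mathfrak q(u)=u'^2+u'u''+u''^2$ if $\Phi=\Phi^*$.

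**Lemma B.2.**
$$n\operatorname{av}[\zeta^T(\Delta_1\Phi)d_1]=E\sum_i\zeta_id_{1i}\{\mathfrak q(u_i)-E\mathfrak q(u_i)\}+o_1(\tau).$$

*Proof.* Let $f=(f_i(u_i))_{i\le p}$ be the conditional expectation of $(\Delta_1\Phi)d_1$ given pair 1, and let $J_1=\zeta^Tf$. Define $J_\ell$ from pair $\ell$ in the same way.

The Efron–Stein inequality over observations $3,\dots,n$ and Lemma A.2(i) give
$$\|\Gamma^T\{(\Delta_1\Phi)d_1-f\}\|_2^2=o(\tau/n^2).$$
Since $\|\Gamma^Td_1\|_2^2=\tau$, we have $\zeta^T(\Delta_1\Phi)d_1=J_1+o_1(\tau/n)$. It suffices to compute $nEJ_1$ and to show that $\sum_\ell(J_\ell-EJ_\ell)=o_1(\tau)$. Integrating (A.12) gives
$$|\partial f_i(u)|\le C\theta(u)^2,\qquad|\partial^2f_i(u)|\le C\theta(u)/\sqrt n.\tag{B.3}$$

*The mean.* Set
$$\tilde f_i(u)=nf_i(u)-2^{-1/2}(u'-u'')\{\mathfrak q(u)-E\mathfrak q(u_i)\}.$$
Hold the first two coordinates $u$ of a row in a bounded set. Then $v\to1$ and $\bar x\to0$ in probability. So the first two $u$-derivatives of $n\varphi$ converge in probability to those of $\mathfrak q$, with domination supplied by (A.11). It follows that the first two derivatives of $\tilde f_i$ tend to zero, locally uniformly in $u$ and uniformly in $i$. By (B.3), they are at most $C(1+|u|)^2$ and $C(1+|u|)$, respectively.

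For $t=1,2$, Taylor expansion in $w_{kt}$ gives
$$|Ew_{kt}\tilde f_i-\gamma_{ik}E\partial_t\tilde f_i|\le\gamma_{ik}^2E\Big[(|w_{kt}|+|w_{kt}|^3)\sup_{|h|\le|w_{kt}|}|\partial_t^2\tilde f_i(u_i+he_t)|\Big].$$
By uniform integrability of fourth powers, the right side is $o(1)\gamma_{ik}^2$, uniformly in $i,k$. Also $E\partial_t\tilde f_i=o(1)$. Now
$$\zeta_i=\sum_k\pi_{ik}(w_{k1}-w_{k2})/\sqrt2,\qquad\sum_k\pi_{ik}\gamma_{ik}=(R^2)_{ii}.$$
Hence (A.1) gives $E\sum_i\zeta_i\tilde f_i=o(\tau)$, which is the required formula for $nEJ_1$.

*The fluctuation.* Fix $t\in\{1,2\}$ and put $F=\operatorname{diag}(\partial_tf_i)$. By (B.3), its entries are $O_2(1/n)$. They are also $o_4(n^{-1/2})$, because $\theta^8\le n^{-2}(1+|u_i|)^4\theta^4$. Write $\delta_{kt}f_i=h\gamma_{ik}F_{ii}+\gamma_{ik}^2\varrho_{ik}$, where
$$|\varrho_{ik}|\le\bar\varrho_i:=CH^2\min\{n^{-1/2},(1+|u_i|+H)/n\}.$$
Expanding the product $\zeta^Tf$ gives
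$$|\delta_{kt}J_1|\le H|(T\Gamma^Tf)_k|+H|(T_F\Gamma^Td_1)_k|+H^2|(TT_F)_{kk}|+\sum_i\gamma_{ik}^2|\zeta_i|\bar\varrho_i+H\sum_i|\pi_{ik}|\gamma_{ik}^2\bar\varrho_i.$$
For each of the first four terms, the sum over $k$ of the second moments is $o(\tau^2/n)$:

- For the first it is at most $C\tau\|\Gamma^Tf\|_2^2$. Use Lemma A.2(i) with $B=R$ and Jensen's inequality.
- For the second it is at most $C\|T_F\|_4^2\|\Gamma^Td_1\|_4^2$. Use (A.2) and (A.3).
- For the third it is at most $C\tau\|T_F\|_2^2=O(\tau^2/n^2)$.
- For the fourth it is at most $\tau\max_iE\zeta_i^2\bar\varrho_i^2$, by (A.1). Here $\|\zeta_i\|_4^2\le C(R^3)_{ii}\le C\tau$. Conditioning on $H$ gives $E\zeta_i^2\bar\varrho_i^2\le C\tau n^{-1}E[H^4\min(1,H^2/n)]=o(\tau/n)$.

The fifth term is at most $Cn^{-1}H^4\sum_i|\pi_{ik}|\gamma_{ik}^2(1+|u_i|)$. We split it and use (A.1). On $\{H^4\le\sqrt n\}$, its second moments sum to $O(\tau^2n^{-3/2})$. On $\{H^4>\sqrt n\}$, its first moments sum to $o(\tau/n)$.

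Applying (A.10) to $\sum_\ell J_\ell$ completes the proof. □

Put $Y_t=\xi_t\xi_t^T-R$ and $\Theta_t=(D_tR+RD_t)/2$, so that $\Psi(\xi_t)=Y_t-\Theta_t$. We have
$$\phi_1=\tfrac12(Y_1+Y_2)-\tfrac12(\xi_1\xi_2^T+\xi_2\xi_1^T).$$
The kernels $\langle\phi_1,\phi_2\rangle$ and $\langle\Theta_3,\phi_1\rangle$ are $O_2(\tau)$ by (A.2) and (A.3). After applying $\operatorname{av}$, their Hoeffding components of order at least three are $O_2(\tau n^{-3/2})$. Hence
$$\begin{aligned}n\operatorname{av}\langle\phi_1,\phi_2\rangle&=n^{-1}\sum_{s\ne t}\langle Y_s,Y_t\rangle+o_2(\tau),\\ n\operatorname{av}\langle\Theta_3,\phi_1\rangle&=n^{-1}\sum_{s\ne t}\langle\Theta_s,Y_t\rangle+o_2(\tau).\end{aligned}\tag{B.4}$$

**Lemma B.3.** *For each of the three matrices $G$:*

(i) $\operatorname{av}\operatorname{tr}(G\phi_1GR)$ *and* $\operatorname{av}\operatorname{tr}(G\phi_1G\phi_2)$ *are* $o_1(\tau/n)$;

(ii) $\operatorname{av}\operatorname{tr}(G\phi_1\phi_2)=o_1(\tau/n)$;

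(iii) $n\operatorname{av}\operatorname{tr}(G\phi_1R)=g'(1)\big[n^{-1}\sum_{s\ne t}\langle\Theta_s,Y_t\rangle+E\langle\Theta_1,Y_1\rangle\big]+o_1(\tau)$.

*Proof.* (i) Both traces are linear combinations of the squared norms of $d_1^TGd_2$, $\Gamma^TGd_1$, $\Gamma^TGd_2$ and $T_G$. Each of these four quantities is $O_2(\sqrt{\tau/n})$.

Fix $k$, and let $G^0$ be obtained from $G$ by integrating out the first $2k$ pairs. Use Lemma A.2, (A.2), and $\Delta_{I\cup J}=\Delta_I+\Delta_J-\Delta_I\Delta_J$. They show that replacing $G$ by $G^0$ changes each quantity by $o_2(\sqrt{\tau/n})$, and hence each trace by $o_1(\tau/n)$.

Given $G^0$, the variables $\operatorname{tr}(G^0\phi_{2j-1}G^0\phi_{2j})$, $j\le k$, are independent and centered. By (A.3), their variances are at most $C\|T_{G^0}\|_F^4$. Their mean therefore has $L^1$ norm at most $Ck^{-1/2}\tau/n$, with $C$ free of $k$. The same holds for $\operatorname{tr}(G^0\phi_{2j-1}G^0R)$. Apply $\operatorname{av}$, and let $n\to\infty$ and then $k\to\infty$.

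(ii) If a diagonal $G'$ is free of pair 2, then (A.3) gives
$$E_2[\operatorname{tr}(G'\phi_1\phi_2)]^2\le C\big(|\Gamma^TG'd_1|^2|\Gamma^Td_1|^2+\tau\|T_{G'}\|_F^2\big).\tag{B.5}$$
If it is also free of pair 1, the trace has $L^2$ norm at most $C\tau\max_i\|G'_{ii}\|_2$. Decompose
$$G=E_1E_2G+E_2\Delta_1G+E_1\Delta_2G+\Delta_1\Delta_2G.$$

For the first part, apply (A.6) and Lemma A.2(iii) to $h_{\ell\ell'}=\operatorname{tr}[(E_\ell E_{\ell'}G)\phi_\ell\phi_{\ell'}]$. The sum is $O_2(\tau\sqrt n)$, so the mean is $O_2(\tau n^{-3/2})$.

For the second part, apply (A.5), conditionally on pair 1, to $h_\ell=\operatorname{tr}[(E_\ell\Delta_1G)\phi_1\phi_\ell]$, $\ell\ge2$. Insert (B.5) and take square roots. Then integrate over pair 1, using the Cauchy–Schwarz and Jensen inequalities. With $G'=\Delta_1G$ and $G''=\Delta_1\Delta_3G$, this gives
$$\Big\|\sum_{\ell\ge2}h_\ell\Big\|_1\le C\sqrt{n\tau}\,\big(\|\Gamma^TG'd_1\|_2+\|T_{G'}\|_2\big)+Cn\sqrt\tau\,\big(\|\Gamma^TG''d_1\|_2+\|T_{G''}\|_2\big).$$
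By Lemma A.2 this is $o(\tau)$, so the mean is $o_1(\tau/n)$. The third part is symmetric to the second.

For the fourth part, put $G'=\Delta_1\Delta_2G$. Then
$$\operatorname{tr}(G'\phi_1\phi_2)=(d_1^TG'd_2)(d_1^Td_2)-d_1^TRG'd_1-d_2^TRG'd_2+\operatorname{tr}(G'R^2).$$
Each term is $o_1(\tau/n)$ by Lemma A.2 and the Cauchy–Schwarz inequality.

(iii) Write $G=g'(1)E_1\bar D+E_1\tilde G+\Delta_1G$. Since $E_1\bar D=n^{-1}\sum_{t\ge3}D_t$, the first part gives the double sum by (B.4).

For the second part, put $h_\ell=\operatorname{tr}[(E_\ell\tilde G)\phi_\ell R]$. By (A.2), (A.3) and Lemma A.2(iii), $h_1=o_2(\tau n^{-1/2})$ and $\Delta_2h_1=o_2(\tau/n)$. Thus $\sum_\ell h_\ell=o_2(\tau)$ by (A.5).

The third part gives $\zeta^T(\Delta_1G)d_1-\operatorname{tr}[(\Delta_1G)R^2]$. By (A.5), $\sum_\ell\Delta_\ell G_{ii}=O_2(n^{-1/2})$, so the trace contributes $o_2(\tau)$. By Lemma B.2, the remaining term contributes
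$$g'(1)E\operatorname{tr}[(D_1+D_2)d_1d_1^TR]+o_1(\tau)=g'(1)E\langle\Theta_1,Y_1\rangle+o_1(\tau).\qquad\square$$

### B.3. Step 3: the expansions

*An exact identity.* On $\mathcal E$, the matrix $W=(n^{-1}\hat\xi_s^T\hat\xi_t)_{s,t\le n}$ has zero row sums, trace $p$, and $\|W\|_F^2=\operatorname{tr}\widehat R^2$. It has the orthogonal decomposition
$$W=\frac pNP+\frac1{n-2}P\operatorname{diag}(V_t)P+W^\circ,$$
where $W^\circ$ has zero diagonal and zero row sums. This is the U-centering of Székely and Rizzo (2014). A related separation of the diagonal is used for independent coordinates by Heiny, Hu and Seo (2026).

Write $(n)_j=n(n-1)\cdots(n-j+1)$. The permutation averages of $(W^\circ_{13})^2$, $W^\circ_{13}W^\circ_{14}$ and $W^\circ_{13}W^\circ_{24}$ equal $\|W^\circ\|_F^2$ times $1/(n)_2$, $-1/(n)_3$ and $2/(n)_4$, respectively. Also
$$\tfrac12(e_1-e_2)^TW^\circ(e_3-e_4)=N^{-1}d_1^TA^2d_2.$$
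Squaring and averaging gives $\|W^\circ\|_F^2=n(n-3)N^{-2}\operatorname{av}(d_1^TA^2d_2)^2$. Since $\widehat R=\operatorname{av}(Ad_1d_1^TA)$, we obtain on $\mathcal E$
$$NL_n=p^2+\frac N{n(n-2)}\sum_tV_t^2-\frac{n+1}N\operatorname{av}(d_1^TA^2d_2)^2+NF_n,\tag{B.6}$$
where
$$F_n=\operatorname{av}\langle Ad_1d_1^TA-R,\ Ad_2d_2^TA-R\rangle.$$

*Expansion of $L_n$.* By Lemma A.2(iv), $d_1^TA^2d_2=d_1^Td_2+o_2(\sqrt\tau)$. The kernel $(d_1^Td_2)^2$ has mean $\tau$ and is $O_2(\tau)$. Hence $\operatorname{av}(d_1^TA^2d_2)^2=\tau+o_1(\tau)$.

Put $G_1=A-I$ and $G_2=A^2-I$. Substituting $d_\ell d_\ell^T=R+\phi_\ell$ gives
$$\begin{aligned}F_n={}&\|ARA-R\|_F^2+2\operatorname{av}\operatorname{tr}\big[2(G_2-G_1)\phi_1R+G_2\phi_1G_2R-G_1\phi_1G_1R\big]\\&+\operatorname{av}\operatorname{tr}\big[\phi_1\phi_2+2G_2\phi_1\phi_2+G_2\phi_1G_2\phi_2\big].\end{aligned}$$
Lemma A.2(iii), boundedness of $a$, and uniform integrability of $n\bar D_{ii}^2$ give
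$$A_{ii}A_{jj}-1=-\tfrac12(\bar D_{ii}+\bar D_{jj})+o_2(n^{-1/2}).$$
Square this and sum with weights $r_{ij}^2$. The law of large numbers, applied entrywise to the terms with $s=t$, yields
$$n\|ARA-R\|_F^2=n^{-1}\sum_{s\ne t}\langle\Theta_s,\Theta_t\rangle+E\|\Theta_1\|_F^2+o_1(\tau).$$
Since $(a^2-a)'(1)=-1/2$, Lemma B.3 and (B.4) now give
$$nF_n=U_n+E\|\Theta_1\|_F^2-2E\langle\Theta_1,Y_1\rangle+o_1(\tau).$$
The right side is $O_1(\tau)$. In particular, $E\langle\Theta_1,Y_1\rangle=2\tau+\beta\sum_{i,k}\pi_{ik}\gamma_{ik}^3=O(\tau)$ by (A.1). We may therefore replace $nF_n$ by $NF_n$.

For $x\in\mathbb R^p$, define
$$\Lambda(x)=\|\Psi(x)\|_F^2-|x|^4=-2\sum_{i,j}r_{ij}x_i^3x_j+\frac14\sum_{i,j}r_{ij}^2(x_i^2+x_j^2)^2.$$
Because $E\|Y_1\|_F^2=E|\xi_1|^4-\tau$, identity (B.6) becomes
$$NL_n=p^2+\frac N{n(n-2)}\sum_tV_t^2+E\Lambda(\xi_1)+U_n+o_p(\tau).\tag{B.7}$$

*Expansion of $\hat\mu_n$.* On $\mathcal E$ we have $\sum_tV_t=0$, so
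$$\hat\mu_n=p^2+\frac N{n(n-2)}\sum_tV_t^2+\frac1n\sum_t\Lambda(\hat\xi_t).\tag{B.8}$$
We claim that the last term is $E\Lambda(\xi_1)+o_1(\tau)$. For the part with coefficients $r_{ij}^2$, this follows entrywise from (A.8) and the law of large numbers.

For the other part, $\sum_t\hat\xi_t=0$ gives, for any matrix $B$,
$$\frac1n\sum_t\sum_{i,j}B_{ij}\hat\xi_{it}^3\hat\xi_{jt}=\frac N{2n}\operatorname{av}\sum_{i,j}B_{ij}(\hat\xi_{i1}^3-\hat\xi_{i2}^3)(\hat\xi_{j1}-\hat\xi_{j2})=n\operatorname{av}(d_1^T\Phi^*BAd_1).\tag{B.9}$$
Take $B=R$. By Lemma A.2(iv), replacing $A$ by $I$ costs $o_1(\tau)$. Next split $\Phi^*=E_1\Phi^*+\Delta_1\Phi^*$.

As in (A.8), $n\Phi^*_{ii}=\mathfrak q(u_i)+o_2(1)$, so $nE_1\Phi^*_{ii}=2+o_2(1)$. By (A.13), the first part contributes $2\operatorname{av}(d_1^TRd_1)+o_1(\tau)=2\tau+o_1(\tau)$. Lemma B.2 applies to the second part. The total is
$$E\sum_i\zeta_id_{1i}\mathfrak q(u_i)+o_1(\tau)=E\sum_{i,j}r_{ij}\xi_{i1}^3\xi_{j1}+o_1(\tau),$$
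which proves the claim.

Subtracting (B.8) from (B.7) gives $K_n=U_n+o_p(\tau)$. Lemma B.1 and the identity $\mu_0=p^2+\operatorname{Var}(|\xi_1|^2)+E\Lambda(\xi_1)$ give (I.2).

### B.4. Step 4: Gaussian comparison

For symmetric $m\times m$ matrices $Z$, put $D_Z=\operatorname{diag}(\Gamma Z\Gamma^T)$ and define
$$\mathcal A_0Z=\Gamma Z\Gamma^T,\qquad\mathcal A_1Z=\tfrac12(D_ZR+RD_Z),\qquad\mathcal A=\mathcal A_0-\mathcal A_1.$$
Then $\Psi(\xi_t)=\mathcal AZ_t$. Write $\|\cdot\|_{(r)}$ for the Schatten norms, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T$.

The singular values of $\mathcal A_0$ are $(\lambda_j\lambda_k)^{1/2}$, $j\le k$. The $(i,j)$ entry of $\mathcal A_1Z$ is a linear functional of $Z$ with norm at most $|r_{ij}|$. Therefore
$$\|\mathcal A_0\|_{(4)}^4=\tfrac12(\tau^2+\operatorname{tr}R^4),\qquad\|\mathcal A_1\|_{(2)}^2\le\tau.\tag{B.10}$$
Thus $\mathcal K=\mathcal A^*\mathcal A$ satisfies $\|\mathcal K\|_{(2)}\le4\tau$, and $\operatorname{Var}Q\le C\tau^2$.

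Write $U(Z)=n^{-1}\sum_{s\ne t}\langle Z_s,\mathcal KZ_t\rangle=U_n$. Let $(\check Z_t,\check Z_t^\varepsilon)$ be independent centered Gaussian pairs with the covariance of $(Z_t,Z_t^\varepsilon)$. By (A.4) and orthogonality of the summands,
$$\|U(Z)-U(Z^\varepsilon)\|_2+\|U(\check Z)-U(\check Z^\varepsilon)\|_2\le C\varepsilon\tau.$$

Replace $Z_t^\varepsilon$ by $\check Z_t^\varepsilon$ one index at a time. The statistic is affine in its $t$th argument $X$, with linear part $2n^{-1}\langle X,\mathcal K\Sigma_t\rangle$, where $\Sigma_t$ is the sum of the other arguments. Applying (A.4) to each coordinate gives $\|\mathcal K\Sigma_t\|_4\le C_\varepsilon\tau\sqrt n$. So the linear part is $O_4(\tau n^{-1/2})$.

The first two conditional moments match at each replacement. For any $\psi$ with three bounded derivatives, it follows that
$$|E\psi(U(Z^\varepsilon)/\tau)-E\psi(U(\check Z^\varepsilon)/\tau)|\le C_{\varepsilon,\psi}n^{-1/2}.$$
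Finally,
$$U(\check Z)=\Big\|n^{-1/2}\sum_t\mathcal A\check Z_t\Big\|_F^2-\frac1n\sum_t\|\mathcal A\check Z_t\|_F^2.$$
The first term has the law of $\mu_0+Q$, and the second is $\mu_0+O_2(\tau n^{-1/2})$. Let $n\to\infty$ and then $\varepsilon\to0$. Since $Q/\tau$ is tight, we get $d_L(U_n/\tau,Q/\tau)\to0$. This completes the proof of Theorem 2.1. □

## APPENDIX C: PROOFS OF THEOREMS 2.2–2.5

### C.1. Proof of Theorem 2.2

The covariance operator of $Z_1$ is $\mathcal C=2\,\mathrm{Id}+\beta\mathcal P$, where $\mathcal P$ projects onto diagonal matrices. Thus $\Omega=\mathcal B\mathcal B^*$, where
$$\mathcal B=\mathcal A\mathcal C^{1/2}=\sqrt2\,\mathcal A_0+\mathcal B_1,\qquad\mathcal B_1=(\sqrt{2+\beta}-\sqrt2)\mathcal A_0\mathcal P-\mathcal A_1\mathcal C^{1/2}.$$
We have $\|\mathcal A_0\mathcal P\|_{(2)}^2=\sum_kT_{kk}^2\le\tau$ and
$$\|\mathcal A_1Z\|_F^2\le\lambda\sum_i(\gamma_i^TZ\gamma_i)^2\le\lambda^2\|Z\|_F^2.$$
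Hence $\|\mathcal B_1\|_{(2)}^2\le C\tau$ and $\|\mathcal B_1\|_{\rm op}\le C\lambda$.

Suppose that $\lambda^2=o(\tau)$. Then $\max_j\omega_j=o(\tau)$ and $\|\mathcal B_1\|_{(4)}^4=o(\tau^2)$. By (B.10), $\sum_j\omega_j^2=\|\mathcal B\|_{(4)}^4\sim2\tau^2$. Lyapunov's theorem gives $Q/(2\tau)\xrightarrow{L}N(0,1)$.

Conversely, suppose that $Q/(2\tau)\xrightarrow{L}N(0,1)$. Every moment of $Q/\tau$ is bounded, so its second and fourth cumulants converge. This gives $\|\mathcal B\|_{(4)}^4\sim2\tau^2$ and $\|\mathcal B\|_{\rm op}=o(\sqrt\tau)$.

Fix $k$. Consider the $k$ leading right singular vectors of $\mathcal B_1$, and the matrices $uu^T$ for the $k$ leading eigenvectors $u$ of $T$. Let $\Pi$ project onto the orthogonal complement of their span. Then
$$\|\mathcal B(\mathrm{Id}-\Pi)\|_{(4)}=o(\sqrt\tau),\qquad\|\mathcal B_1\Pi\|_{(4)}^4\le\frac{C\tau^2}k,\qquad\|\mathcal A_0\Pi\|_{(4)}^4\le\frac{\tau^2-\lambda^4}2+\frac{\tau^2}k.$$
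Apply the triangle inequality, and let $n\to\infty$ and then $k\to\infty$. The result is $2\le2(1-\limsup\lambda^4/\tau^2)$, so $\lambda^2=o(\tau)$. Together with (I.1), this proves (II.1).

By Theorem 2.1,
$$(NL_n-\mu_0)/\tau=K_n/\tau+b_n/\tau+o_p(1+|b_n|/\tau).\tag{C.1}$$
The sequence $K_n/\tau$ is tight, and all its subsequential limits have mean zero, since $Q/\tau$ is centered and bounded in $L^2$. Suppose that the left side of (C.1) also has these two properties. Tightness then forces $b_n=O(\tau)$, and comparison of the limiting means forces $b_n=o(\tau)$. Hence (II.2) follows from (II.1). □

### C.2. Proof of Theorem 2.3

We first show that $\liminf\operatorname{Var}(Q)/\tau^2>0$, arguing along subsequences. The case $\lambda^2=o(\tau)$ was treated above, so suppose that $\lambda\ge4\epsilon\sqrt\tau$ for a constant $\epsilon>0$. Since $\mathcal C\succeq\min(2,2+\beta)\mathrm{Id}$, it suffices to prove that $\|\mathcal A\|_{\rm op}/\lambda$ is bounded below.

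The $(1,2)$ entry of $\mathcal AZ$ is a functional of norm $(1-r_{12}^2)/\sqrt2$. This settles the case of bounded $\lambda$, so let $\lambda\to\infty$. Take a leading unit eigenvector $u$ of $T$, and put $y=\Gamma u$. Then $|y|^2=\lambda$, $|y_i|\le1$ and $\mathcal A(uu^T)=\Psi(y)$.

Suppose first that the indices with $y_i^2\le\epsilon$ carry at least half of $|y|^2$. The corresponding submatrix of $\Psi(y)$ then has Frobenius norm at least $\lambda/2-\epsilon\sqrt\tau\ge\lambda/4$.

Otherwise, divide $(\epsilon,1]$ into a bounded number of intervals whose endpoints have ratio at most $1/r_0$. For one interval, the indices with $y_i^2$ in it satisfy $\sigma:=\sum y_i^2\ge c\lambda$. For distinct such indices,
$$\tfrac12(y_i^2+y_j^2)\le r_0^{-1/2}|y_iy_j|,\qquad\text{so}\qquad|\Psi(y)_{ij}|\ge(1-\sqrt{r_0})|y_iy_j|.$$
Thus $\|\Psi(y)\|_F^2\ge(1-\sqrt{r_0})^2(\sigma^2-\sigma)$, as required.

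For a quadratic polynomial $Q$ in Gaussian variables, the inequality of Carbery and Wright (2001) states that
$$\sup_x\Pr\big(|Q-x|\le\varepsilon\sqrt{\operatorname{Var}Q}\big)\le C\sqrt\varepsilon.$$
The distribution functions of $Q/\tau$ are therefore uniformly equicontinuous. So (I.1) implies $d_K(K_n,Q)\to0$, and (III.2) follows from (C.1) and the argument after it.

For the subsampling test, note that $n_0\to\infty$, $\log p=o(n_0)$ and $n/n_0\to\infty$. The law of $Q$ does not involve the sample size, so $d_K(K_{n_0},Q)\to0$ as well. The group statistics are independent and identically distributed. Their empirical distribution function thus approaches that of $Q$ uniformly, in probability. For each small $\varepsilon>0$, the critical value lies between the $1-\alpha\pm\varepsilon$ quantiles of $Q$ with probability tending to one. Hence the size tends to $\alpha$. □

### C.3. Proof of Theorem 2.4

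Symmetry of $w$ gives $\kappa=0$. In general, (A.8) shows that $\eta=-2\kappa/n$ satisfies
$$\frac{\eta^TR\eta}\tau\le\frac{Cp\lambda}{n^2\tau}\le\frac{C\min(\lambda,\sqrt p)}{n^2},$$
because $\tau\ge\max(p,\lambda^2)$. Together with (B.2), this proves (IV.1).

In (IV.2), the common correlation is $\rho=(\lambda-1)/(p-1)\to0$, and $\tau=p+p(\lambda-1)^2/(p-1)\le2p$. Since $\gamma_{ii}\ge\sqrt{1-\rho}$, we have $\sum_k\gamma_{ik}^3\to1$. Hence all the $\kappa_i$ equal one number $k_n$, and $k_n\to Ew^3$. Moreover, $T_{kk}=1$ and $\Gamma\mathbf1=\sqrt\lambda\,\mathbf1$, so
$$\operatorname{Cov}(|\xi_1|^2,\kappa^T\xi_1)=Ew^3\sum_kT_{kk}(\Gamma^T\kappa)_k=k_np\sqrt\lambda\,Ew^3.$$
Therefore $b_n/p=4k_n^2x^2-4k_nxEw^3\to-4(Ew^3)^2x(1-x)$. □

### C.4. Proof of Theorem 2.5

Put $B_*=R-R_*$ and $\delta=\|B_*\|_F$. Let $K_n^0$ be the statistic computed with $R$ in place of $R_*$. Theorem 2.1 gives $K_n^0=O_p(\tau)$. By (B.9) and (A.8), on $\mathcal E$,
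$$K_n=K_n^0+N\delta^2+2N\langle ASA-R,B_*\rangle-2n\operatorname{av}(d_1^T\Phi^*B_*Ad_1)+O_1(\tau+\tau_*).$$

Let $B=(B_*^2)^{1/2}$. Then $|u^TB_*u'|\le|B^{1/2}u||B^{1/2}u'|$ and $\|B^{1/2}d_1\|_2^2\le\delta\sqrt\tau$. By Lemma A.2(iv), both $\langle ASA-S,B_*\rangle$ and $\operatorname{av}(d_1^T\Phi^*B_*Ad_1)$ are $O_1(\delta\sqrt{\tau/n})$. By (A.3) and averaging over pairs, so is $\langle S-R,B_*\rangle$. Hence
$$K_n=N\delta^2+O_p(\delta\sqrt{n\tau}+\tau+\tau_*).$$

Since $\tau\le2\tau_*+2\delta^2$, the hypothesis gives $\tau+\tau_*=o(n\delta^2)$. Thus $K_n/(n\delta^2)\to1$ in probability, and the normal test is consistent. The same expansion at sample size $n_0=o(n)$ gives $K_{n_0}=o_p(n\delta^2)$. By Markov's inequality, the empirical quantile of the group statistics is also $o_p(n\delta^2)$. So the subsampling test is consistent. □
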